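\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\tot}{\textnormal{\texttt{tot}}}
\newcommand{\net}{\textnormal{\texttt{net}}}
\newcommand{\ex}{\textnormal{\texttt{ex}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Nopt}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}

\newtheorem{theorem}{Theorem}
\newtheorem{corol}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}

\title{The least heavy traffic growth of a two-class closed-loop queue with impatience and known service requirements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A closed-loop queue with static and mobile customers, modeling one cell of a mobile network, is considered. Arrivals are Poisson, mobile customers have exponential requirements and sojourn times, and the static load is fixed and positive. For Processor-Sharing, Nasri, Simatos and Simonian derive from an assumed expansion a mean occupancy proportional to $L=\log(1/(1-\varrho_\tot))$ as the total load $\varrho_\tot$ tends to 1. We determine how far this growth can be reduced by preemptive, non-anticipating disciplines that know the service requirements. For exponential static requirements with rate $\mu$ and mobility rate $\theta$, the least mean occupancy is
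\[
\min_{a>0}\left\{\frac a\theta+\frac{\log L}{\log(1+a/\mu)}\right\}+O(1)\;\sim\;\frac{\log L}{\log\log L}.
\]
Its first order is also found for every static requirement with all moments finite, and for Pareto requirements with finite mean. It ranges from $\sqrt L$ down to the iterated logarithm $\log^*L$.

Two applications follow. For static requirements with finite variance, the best throughput that can be guaranteed to the mobile class and to static customers of every size is an explicit multiple of $L^{-1/2}$, to first order. For exponential requirements, the growth $\log L/\log\log L$ is also optimal in a centrally scheduled network with uniform routing, when the number of cells first tends to infinity.
\end{abstract}

\section{Closed-loop Model and Main Results}\label{sec:model}

This section sets up the closed-loop queue for a general service discipline, explains informally why the discipline matters, and states the results.

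\subsection{Two-class closed-loop queue with a general discipline}

A server of unit capacity receives the following independent flows:
\begin{itemize}
\item \emph{static} (patient) customers form a Poisson process with rate $\alpha>0$. Their service requirements are i.i.d.\ copies of a variable $S>0$ with mean $1/\mu$, and $\varrho=\alpha/\mu<1$;
\item exogenous \emph{mobile} (impatient) customers form a Poisson process with rate $\beta_\ex$, with i.i.d.\ exponential requirements of mean $1/\nu$;
\item mobile customers coming from other cells form a Poisson process with rate $\beta_\net$, with i.i.d.\ requirements of some law $\kappa$.
\end{itemize}
Each mobile customer also carries an independent exponential sojourn time with mean $1/\theta$. If still present when this time expires, it leaves unfinished. We write
\[
\beta=\beta_\ex+\beta_\net,\qquad A=\beta/\theta,\qquad b=\alpha+\beta .
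\]

A \emph{discipline} gives the customers present service rates whose sum is at most 1. It may preempt, randomize, depend on the load, and use the whole past, including the class and the exact requirement of every customer that has arrived. It has no information on future arrivals or on unexpired sojourn times.

A \emph{closed-loop regime} consists of a discipline, a pair $(\beta_\net,\kappa)$, and a version of the queue that is jointly stationary with its input and balanced in the following sense. Let $N$ and $M$ be the stationary numbers of static and mobile customers. We require that $\E(N)<\infty$, that
\begin{equation}\label{FP}
\theta\,\E(M)=\beta_\net ,
\end{equation}
and that the residual requirement of a typical customer leaving unfinished has law $\kappa$. The flow handed over to the network thus has the same rate and requirements as the flow received from it. For Processor-Sharing (PS) with exponential $S$ and $\kappa$, this is the closed-loop queue of \cite{OS,SS,NSS}.

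Set
\[
\varrho_\tot=\varrho+\frac{\beta_\ex}{\nu},\qquad \varepsilon=1-\varrho_\tot,\qquad L=\log\frac1\varepsilon .
\]
Heavy traffic means that $\beta_\ex$ increases so that $\varrho_\tot\uparrow1$, while $\alpha,\nu,\theta$ and the law of $S$ are fixed. The letters $c$ and $C$ denote positive constants that depend on these fixed data only. By \eqref{FP},
\begin{equation}\label{EM}
\E(M)=A+O(1)=b/\theta+O(1).
\end{equation}

Assuming a singular perturbation expansion, Nasri, Simatos and Simonian \cite{NSS} obtain for PS and exponential $S$
\begin{equation}\label{PS}
\E(N+M)\sim\frac{L}{(1-\varrho)(1-\log(1-\varrho))}.
\end{equation}
We ask how far this logarithmic growth can be improved. Our object is
\[
\Nopt=\inf\,\E(N+M),
\]
the infimum being taken over all closed-loop regimes with load $\varrho_\tot$.

\subsection{A hierarchy of time scales in the heavy traffic regime}

The discussion in this subsection is informal. The balance conditions force the server to idle a fraction $e^{-L}$ of the time, so the task is to make idleness very rare with few customers. Mobile customers are absent with probability at least $e^{-A}$. Without static customers we would therefore need $A\geqslant L$, whatever the discipline.

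Static work, however, can be set aside for the periods without mobile customers. A reserve of $w$ units of work is exhausted with probability about $e^{-\ell}$, where $\ell=A+\beta w$. A further customer kept behind this reserve is needed only on the time scale $e^{\ell}$. It can thus be selected among about $e^\ell$ arrivals, and its requirement can be as large as the quantile
\[
Q(\ell)=\sup\{s:\ \PP(S\geqslant s)\geqslant e^{-\ell}\}.
\]
Adding this one customer raises the exponent from $\ell$ to $\ell+\beta Q(\ell)$. The next customer lives on a much longer time scale and can be larger still. For exponential $S$, each customer in the reserve \emph{multiplies} the exponent by $1+\beta/\mu$. We will show that this mechanism can be realized and that it cannot be beaten.

\subsection{Main results}

For the exponential model of \cite{NSS}, we find $\Nopt$ up to a bounded number of customers.

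\begin{theorem}\label{T1}
Let $S$ be exponential. As $\varrho_\tot\uparrow1$,
\begin{equation}\label{main}
\Nopt=\min_{a>0}\left\{\frac a\theta+\frac{\log L}{\log(1+a/\mu)}\right\}+O(1)\;\sim\;\frac{\log L}{\log\log L}.
\end{equation}
Moreover, for each fixed integer $k\geqslant0$, there are closed-loop regimes with
\[
\E(N)\leqslant k+\frac{\varrho}{1-\varrho},\qquad \E(M)=O\bigl(L^{1/(k+1)}\bigr),
\]
while any family of regimes with $\limsup\E(N)<k+1$ satisfies $\E(M)\geqslant cL^{1/(k+1)}$ for large $L$.
\end{theorem}

The growth \eqref{PS} can therefore be reduced exponentially. A single customer in reserve already brings it down to order $\sqrt L$.

For a general law of $S$ and $a\geqslant1$, define
\begin{equation}\label{orbit}
z_0=1,\qquad z_{j+1}=z_j+a\,Q(z_j),\qquad k(a,L)=\min\{j:\ z_j\geqslant L\},
\end{equation}
and
\[
J=\inf_{a\geqslant1}\left\{\frac a\theta+k(a,L)\right\}.
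\]
Let $\log^*x$ be the number of successive logarithms needed to bring $x$ to a value at most 1.

\begin{theorem}\label{T2}
As $\varrho_\tot\uparrow1$:
\begin{enumerate}
\item for every $S$ with finite mean, $\Nopt\to\infty$ and $\Nopt\leqslant J+O(\log J)=O(\sqrt L)$;
\item if all moments of $S$ are finite, then $\Nopt\sim J$;
\item if, for some $\delta\in(0,1]$, $\E(S^{1+\delta})<\infty$ and $Q(\ell)\geqslant\exp(\ell^\delta)$ for large $\ell$, then $\Nopt\sim\log^*L$.
\end{enumerate}
\end{theorem}

The last case covers lognormal laws and Pareto laws with finite mean. The next statement covers bounded requirements ($\xi=0$, with $\sigma$ the essential supremum of $S$) and the Weibull tails $\exp(-(s/\sigma)^{1/\xi})$.

\begin{corol}\label{C1}
If $Q(\ell)\sim\sigma\ell^\xi$ as $\ell\to\infty$, with $\sigma>0$ and $\xi\geqslant0$, then
\[
\Nopt\sim
\begin{cases}
2\sqrt{\dfrac{L^{1-\xi}}{(1-\xi)\sigma\theta}}, & \xi<1,\\[3mm]
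\log L/\log\log L, & \xi=1,\\[1mm]
\log\log L/\log\xi, & \xi>1.
\end{cases}
\]
\end{corol}

\subsection{Application to mobile networks}

The disciplines behind Theorem~\ref{T1} make a few large customers wait very long, which an operator may not accept. Say that a closed-loop regime \emph{guarantees the throughput} $\gamma$ if
\begin{itemize}
\item for almost every $s$ under the law of $S$, a static customer with requirement $s$ stays for a mean time at most $s/\gamma$;
\item the throughput $(\varrho_\tot-\varrho)/\E(M)$ of the mobile class is at least $\gamma$.
\end{itemize}
Let $\gamma^*$ be the supremum of the throughputs that can be guaranteed. The class throughputs obtained in \cite{NSS} for PS are of order $1/L$.

\begin{theorem}\label{T3}
If $\E(S^2)<\infty$, then as $\varrho_\tot\uparrow1$,
\[
\gamma^*\sim\sqrt{\frac{\theta\,\alpha\,(1-\varrho)\,\E(S^2)}{L}} .
\]
\end{theorem}

The closed-loop queue only approximates a network, so we also treat an actual one. Consider $K$ cells of unit capacity, initially empty, each with its own static and exogenous mobile flows. When its sojourn time expires, a mobile customer moves with its residual requirement to a cell drawn uniformly among the $K$ cells, and starts a new sojourn. A central scheduler sets the service rates in all cells. It knows the past and all requirements, but not future arrivals, sojourn times or destinations. Its cost is
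\[
\limsup_{t\to\infty}\frac1{Kt}\int_0^t\E(\text{number of customers at time }s)\,\mathrm ds ,
\]
and $\Nopt_K$ denotes the infimum of this cost.

\begin{theorem}\label{T4}
Let $S$ be exponential. As $\varrho_\tot\uparrow1$,
\[
\liminf_{K\to\infty}\Nopt_K\;\sim\;\limsup_{K\to\infty}\Nopt_K\;\sim\;\frac{\log L}{\log\log L}.
\]
\end{theorem}

\subsection{Organization of paper}

Section~\ref{sec:lit} reviews earlier work. Section~\ref{sec:prelim} proves a lower bound for all disciplines and an upper bound for a family of explicit ones. Theorems~\ref{T1} to~\ref{T4} are derived in Sections~\ref{sec:T1} to~\ref{sec:T4}. Appendix~\ref{app:A} constructs the stationary versions that we use, and Appendix~\ref{app:B} proves Corollary~\ref{C1}.

\section{Mobility and scheduling in heavy traffic}\label{sec:lit}

Two lines of work bear on our results.

\subsection{Processor-Sharing with mobile users}

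In a PS network with mobile users and a fixed number of cells, Borst and Simatos \cite{BS} find the usual $1/\varepsilon$ growth. Olivier and Simonian \cite{OS} reduce a homogeneous network to one cell through equation \eqref{FP}. For that model with $\mu=\nu$, Simatos and Simonian \cite{SS} prove that $(N,M)/L$ is tight and conjecture its limit, which \cite{NSS} then derives by singular perturbation.

We take from \cite{SS} the observation that \eqref{FP} holds exactly when the queue is empty with probability $\varepsilon$, as well as the continuity argument that produces a fixed point. The term $-\log(1-\varrho)$ in \eqref{PS}, which comes from the decay rate of the empty state in \cite{NSS}, shows that static customers already help to prevent idleness under PS. It is the starting point of the present work. Our proofs do not use the expansion assumed in \cite{NSS}.

\subsection{Size-based scheduling and safety stocks}

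For a single server with a given input, the Shortest Remaining Processing Time (SRPT) discipline is optimal \cite{Sch}. Its mean occupancy has order $1/(\varepsilon L)$ for exponential requirements \cite{Ban}, and in general its growth depends on the tail of the requirement \cite{LWZ}. In the closed-loop queue the input depends on the discipline, and SRPT is far from optimal (Remark~\ref{R1}).

Holding work back to prevent idleness is a classical idea. Logarithmic safety stocks appear in \cite{BW}, and a logarithmic queue is optimal in the online admission control problem of \cite{SSX}. The size-aware dispatcher of \cite{XGS} keeps a target amount of work at some servers so that they seldom idle. The conflict between favoring small jobs and keeping servers busy is also central to \cite{GH}, where multiserver SRPT is improved by sometimes serving a larger job, and to \cite{XSRG}.

To our knowledge, published work on the closed-loop queue concerns PS only. The two ingredients that we add are a reserve organized by size and time scale, and a lower bound showing that every discipline must hold such a reserve.

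\section{Preliminary results}\label{sec:prelim}

We freely use the formulas of Little and Campbell \cite{BB}. In particular, the mean capacity spent on a stationary flow of customers equals its rate times the mean service given to one of them.

\subsection{A lower bound for all disciplines}

Fix a closed-loop regime.

\begin{lemma}\label{L1}
For $x\geqslant0$, the mean capacity given to static customers whose residual requirement exceeds $x$ is $\alpha\,\E(S-x)^+$. The mean unused capacity is $\varepsilon$.
\end{lemma}

\begin{proof}
As $\E(N)<\infty$, every static customer is eventually completed. It receives $(S-x)^+$ units of service while its residual requirement exceeds $x$, which gives the first claim.

A mobile customer that enters with requirement $r$ and leaves with $r'\geqslant0$ receives $r\wedge x-r'\wedge x$ units while its residual requirement is at most $x$. By the balance conditions, the contributions of the incoming and outgoing handovers cancel. The corresponding mean capacity is thus $\beta_\ex(1-e^{-\nu x})/\nu$. Letting $x\to\infty$, we see that mobile customers use the capacity $\beta_\ex/\nu$. Static customers use $\varrho$, which leaves $\varepsilon$.
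\end{proof}

Let $W_y$ be the total residual work of those static customers whose residual requirement is at most $y$. Define
\[
R(\ell)=\min\{x\geqslant0:\ \mu\,\E(S-x)^+\leqslant e^{-\ell}\},\qquad \psi(u)=u+d\log u,
\]
where $d=4+3\alpha/\theta$. The next lemma says that large customers must be shielded by enough work held in smaller ones. Otherwise they would be served faster than they arrive.

\begin{lemma}\label{L2}
Let $w\geqslant0$, $u=A+3+bw$ and $y=R(\psi(u))+1/b$. If $\psi(u)\leqslant L$, then
\[
\PP(W_y\leqslant w)\leqslant C/u^2 .
\]
\end{lemma}

\begin{proof}
Put $x=R(\psi(u))$, $h=1/b$, $t=(3/\theta)\log u$ and $T=t+w+h$. Let $\mathcal A$ be the event that $W_y\leqslant w$ at time 0 and that all sojourn times begun before time 0 expire by time $t$. The mean number of those expiring later is $Ae^{-\theta t}\leqslant u^{-2}$, so
\[
\PP(W_y\leqslant w)\leqslant\PP(\mathcal A)+u^{-2}.
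\]
Let $\mathcal B$ be the event that $(0,T]$ contains no static arrival, and no mobile arrival whose sojourn time expires after $t$. It is independent of $\mathcal A$, and
\[
\PP(\mathcal B)=\exp\bigl[-\alpha T-A(1-e^{-\theta t})-\beta(T-t)\bigr]\geqslant u^{-3\alpha/\theta}e^{-u}.
\]

Consider the $T$ units of capacity available during $[0,T]$, on the event $\mathcal A\cap\mathcal B$. Mobile customers receive at most $t$, and the static customers counted in $W_y$ at time 0 receive at most $w$. At least $h$ units are therefore unused or given to static customers whose residual requirement at time 0 exceeds $x+h$. Each of these customers stays above $x$ during its first $h$ units of service. Hence at least $h$ units are unused or given to static customers whose \emph{current} residual requirement exceeds $x$.

Taking expectations and using Lemma~\ref{L1},
\[
h\,\PP(\mathcal A)\,\PP(\mathcal B)\leqslant T\bigl(\varepsilon+\alpha\,\E(S-x)^+\bigr)\leqslant2T\,u^{-d}e^{-u}.
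\]
Since $b\leqslant\alpha+\theta u$, we have $T/h=bt+bw+1\leqslant Cu^2$. Thus $\PP(\mathcal A)\leqslant Cu^{2+3\alpha/\theta-d}=Cu^{-2}$.
\end{proof}

\begin{lemma}\label{L3}
Let $y_0,y_1,\ldots$ be positive, $w_0=0$ and $w_{j+1}=w_j+y_j$. In any state of the queue,
\[
N\geqslant\#\{j:\ W_{y_j}>w_j\}.
\]
\end{lemma}

\begin{proof}
Let $j_1<j_2<\cdots$ be the indices counted. We choose distinct static customers, the $i$th having residual requirement at most $y_{j_i}$. The first $i-1$ of them hold at most $y_{j_1}+\cdots+y_{j_{i-1}}\leqslant w_{j_i}<W_{y_{j_i}}$ units of work, so an $i$th one is available.
\end{proof}

\begin{prop}\label{P1}
Define $u_0=A+3$ and $u_{j+1}=u_j+1+b\,R(\psi(u_j))$. In every closed-loop regime,
\[
\E(N)\geqslant\#\{j\geqslant0:\ \psi(u_j)\leqslant L\}-C/u_0 .
\]
\end{prop}

\begin{proof}
Take $y_j=R(\psi(u_j))+1/b$ in Lemma~\ref{L3}, so that $u_j=A+3+bw_j$. By Lemma~\ref{L2}, each index with $\psi(u_j)\leqslant L$ is counted with probability at least $1-C/u_j^2$. Finally $u_j\geqslant u_0+j$, so $\sum_ju_j^{-2}\leqslant2/u_0$.
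\end{proof}

\subsection{Reserve disciplines}\label{sub:res}

A \emph{reserve discipline} has a main queue and $k$ slots, with thresholds $s_1,\ldots,s_k>0$. Each slot holds at most one customer. On arrival, each static customer gets a label in $\{0,\ldots,k\}$, which depends only on its requirement and on an independent random draw. The label $j\geqslant1$ is allowed only if the requirement is at least $s_j$, and $\alpha_j>0$ denotes the arrival rate of that label. The rules are:
\begin{itemize}
\item a customer with label 0 joins the main queue;
\item a customer with label $j\geqslant1$ takes slot $j$, and the previous occupant, if any, moves to the main queue;
\item preemptive priority goes first to the main queue (served by PS), then to the mobile customers (served by PS), and then to slots $1,\ldots,k$ in this order.
\end{itemize}
We take $\kappa$ exponential with mean $1/\nu$. The discipline ignores mobile requirements, so these remain exponential and the balance condition on $\kappa$ holds automatically.

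The \emph{shadow queue} is a stationary PS queue with unit capacity. It receives the customers with label 0 on arrival. It receives each customer with label $j\geqslant1$, with its full initial requirement, at the next arrival time of that label. Shifting i.i.d.\ marks by one index preserves their law, so the shadow queue is an $M/G/1$ PS queue with rate $\alpha$ and requirement $S$. Its mean occupancy is $\varrho/(1-\varrho)$, and a customer with requirement $s$ stays there for a mean time $s/(1-\varrho)$ \cite[Sect.~3.3]{Kel}.

Let $\overline W$ be the work in the shadow queue plus the initial requirements of the latest arrivals with labels $1,\ldots,k$. This process is stationary, has no downward jump, and decreases at speed at most 1.

\begin{lemma}\label{L4}
For every $\beta$, the queue has a stationary version, and $\PP(N=M=0)$ is continuous in $\beta$. In this version, as in a queue started empty, every customer of the main queue is also in the shadow queue, and the static work is at most $\overline W$.
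\end{lemma}

The proof is given in Appendix~\ref{app:A}. We now bound the probability that the queue is empty. For a parameter $a$, set
\[
\bar\beta=a+1+2(\theta+\nu),\qquad n=\left\lfloor\frac{\bar\beta/2-\nu}{\theta}\right\rfloor,\qquad \omega_j=\frac1{(a+1)j(j+1)},
\]
and
\begin{equation}\label{ell}
\ell_0=\frac a{4\theta},\qquad \ell_j=\ell_{j-1}+as_j+\log\omega_j,\qquad \lambda_j=\frac{e^{-\ell_{j-1}}}{\omega_j}.
\end{equation}
We assume that
\begin{equation}\label{refill}
\alpha_j\geqslant\lambda_j,\qquad 1\leqslant j\leqslant k .
\end{equation}

Attach to slot $j$ a \emph{credit} $r_j(t)\in[0,s_j]$, with $r_j(0)=0$, and let
\[
I_j=\mathbf 1\{M=0,\ r_1=\cdots=r_j=0\},\qquad 0\leqslant j\leqslant k .
\]
The credit $r_j$ decreases at speed $I_{j-1}-I_j$. At each arrival with label $j$, it is reset to $s_j$ with probability $\lambda_j/\alpha_j$, independently of everything else. Resets thus occur at rate $\lambda_j$.

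Slot $j$ always holds at least $r_j$ units of work. Indeed, it holds at least $s_j$ after each arrival with label $j$. It is served only when $M=0$ and the earlier slots are empty. By induction on $j$, this forces $I_{j-1}=1$, so that $r_j$ is then zero or decreases at unit speed. In particular,
\begin{equation}\label{empty}
I_k=1\quad\text{whenever the queue is empty.}
\end{equation}

Write $\D g$ for the drift of a process $g$, so that $g(t)-\int_0^t\D g$ is a martingale. The filtration reveals static requirements on arrival and does not reveal mobile ones.

\begin{lemma}\label{L5}
There is a constant $a_0\geqslant2$ with the following property. Let $a\geqslant a_0$ and assume \eqref{refill}. Suppose that $M$ decreases by one with intensity at most $\theta M+\nu$ and, when $M<n$, increases by one with intensity at least $\bar\beta$. Then there are functions $g_j$ of $(M\wedge n,r_1,\ldots,r_j)$, with values in $[0,1]$, such that
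\begin{equation}\label{drift}
\D g_j\leqslant e^{-\ell_j}-aI_j,\qquad 0\leqslant j\leqslant k .
\end{equation}
Consequently, the long-run time average of $\E(I_j)$ is at most $e^{-\ell_j}/a$.
\end{lemma}

\begin{proof}
Let $\eta_0=a+1$ and $\eta_j=(1-\omega_j)\eta_{j-1}$. As $\sum_j\omega_j\leqslant1/(a+1)$, we have $\eta_j\geqslant a$. We prove by induction that $\D g_j\leqslant e^{-\ell_j}-\eta_jI_j$.

\textbf{(a)} Put $\pi_0=1$, $\pi_i=\pi_{i-1}(\theta i+\nu)/\bar\beta$, and
\[
g_0(m)=\frac1Z\sum_{m\leqslant i<n}\pi_i,\qquad Z=\sum_{0\leqslant i<n}\pi_i .
\]
For $1\leqslant i\leqslant n$ we have $\pi_i\leqslant\pi_{i-1}/2$, so $1\leqslant Z\leqslant1+2\pi_1$. Since $g_0$ is non-increasing, the bounds on the intensities show that $\D g_0$ is at most
\[
\begin{cases}
-\bar\beta/Z\leqslant-\bar\beta(1-2\pi_1)=-\eta_0, & M=0,\\
\bigl[(\theta M+\nu)\pi_{M-1}-\bar\beta\pi_M\bigr]/Z=0, & 0<M<n,\\
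\bar\beta\pi_n/Z\leqslant\bar\beta\,2^{-n}, & M=n,\\
0, & M>n.
\end{cases}
\]
As $n\sim a/(2\theta)$ and $\log2>1/2$, we have $\bar\beta\,2^{-n}\leqslant e^{-\ell_0}$ for large $a$. This proves the case $j=0$.

\textbf{(b)} For $j\geqslant1$, define
\[
f_j=\omega_j+(1-\omega_j)g_{j-1},\qquad g_j=e^{-\eta_jr_j}f_j .
\]
The processes $f_j$ and $r_j$ have no common jump, so
\[
\D g_j=e^{-\eta_jr_j}\Bigl[\D f_j+\eta_j(I_{j-1}-I_j)f_j-\lambda_jf_j\Bigr]+\lambda_je^{-\eta_js_j}f_j .
\]
We have $\omega_j\leqslant f_j\leqslant1$ and, by induction, $\D f_j\leqslant e^{-\ell_{j-1}}-\eta_jI_{j-1}$. The bracket is thus at most
\[
e^{-\ell_{j-1}}-\eta_jI_j-\lambda_j\omega_j=-\eta_jI_j .
\]
Moreover $e^{-\eta_jr_j}I_j=I_j$, and the last term is at most $\lambda_je^{-as_j}=e^{-\ell_j}$. This completes the induction. The final claim follows by integrating \eqref{drift}, since $g_j$ is bounded.
\end{proof}

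\begin{prop}\label{P2}
Suppose that $a\geqslant a_0$, that \eqref{refill} holds and that $\ell_k\geqslant L$. Then the reserve discipline has a closed-loop regime with
\[
\E(N)\leqslant k+\frac\varrho{1-\varrho},\qquad \E(M)\leqslant\frac a\theta+C .
\]
\end{prop}

\begin{proof}
Lemma~\ref{L4} gives the bound on $\E(N)$ for every $\beta$. Static customers then use the capacity $\varrho$, and the server idles only when the queue is empty. Conservation of mobile customers reads
\[
\beta=\theta\,\E(M)+\nu\bigl(1-\varrho-\PP(N=M=0)\bigr),
\]
that is,
\[
\theta\,\E(M)-\beta_\net=\nu\bigl(\PP(N=M=0)-\varepsilon\bigr).
\]
This quantity is continuous in $\beta$ and positive when $\beta_\net=0$. For $\beta\geqslant\bar\beta$ it is negative, because \eqref{empty} and Lemma~\ref{L5} give $\PP(N=M=0)\leqslant e^{-\ell_k}/a<\varepsilon$. Hence \eqref{FP} has a solution, and every solution has $\theta\,\E(M)\leqslant\beta<\bar\beta$.
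\end{proof}

Except in Section~\ref{sec:T3}, labels are assigned as follows. Each static customer draws an integer $j\geqslant1$ with probability $1/(j(j+1))$. It gets the label $j$ if $j\leqslant k$ and its requirement is at least $s_j$, and the label 0 otherwise. Condition \eqref{refill} then becomes
\begin{equation}\label{refill2}
\PP(S\geqslant s_j)\geqslant\frac{(a+1)j^2(j+1)^2}{\alpha}\,e^{-\ell_{j-1}},\qquad 1\leqslant j\leqslant k .
\end{equation}

\section{Proof of Theorem~\ref{T1}}\label{sec:T1}

Write $\Lambda=\log L$ and let $J_0$ be the minimum in \eqref{main}. The choice $a=\Lambda/\log^2\Lambda$ gives $J_0\leqslant(1+o(1))\Lambda/\log\Lambda$. Separating the cases $a\geqslant\Lambda$ and $a<\Lambda$ gives the matching lower bound. Thus $J_0\sim\Lambda/\log\Lambda$. In particular $J_0=o(\Lambda)$, so the minimizer tends to infinity.

\textbf{(A) Lower bound.} Here $R(\ell)=\ell/\mu$. With $q=1+b/\mu\geqslant1+\varrho$, the sequence of Proposition~\ref{P1} satisfies
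\[
qu_j\leqslant u_{j+1}\leqslant qu_j\left(1+\frac{1+d\log u_j}{u_j}\right).
\]
The first inequality gives $u_j\geqslant3(1+\varrho)^j$, so the product over $j$ of the factors in parentheses is at most $C$. Since $cq\leqslant u_0\leqslant Cq$, we get $\psi(u_j)\leqslant Cq^{j+1}$. Proposition~\ref{P1} yields
\begin{equation}\label{low}
\E(N)\geqslant\left\lfloor\frac{\log(L/C)}{\log q}\right\rfloor-\frac Cq .
\end{equation}
Together with \eqref{EM}, this gives
\[
\E(N+M)\geqslant\frac b\theta+\frac{\Lambda}{\log(1+b/\mu)}-C\geqslant J_0-C .
\]
If $\limsup\E(N)<k+1$, then \eqref{low} first shows that $q\to\infty$, and next that the integer part is eventually at most $k$. Hence $q^{k+1}\geqslant L/C$ and $\E(M)\geqslant cL^{1/(k+1)}$ for large $L$.

\textbf{(B) Upper bound.} Let $a$ exceed a large constant, put $q=1+a/\mu$, and choose the thresholds recursively as
\[
s_j=\frac{\ell_{j-1}-4\log\ell_{j-1}}{\mu}.
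\]
Suppose that $\ell_{j-1}\geqslant2^{j-1}\ell_0$, which is true for $j=1$. Then $\ell_{j-1}\geqslant ja/(4\theta)$, so both $1/\omega_j$ and $(a+1)j^2(j+1)^2/\alpha$ are at most $\ell_{j-1}^4$. As $\PP(S\geqslant s_j)=\ell_{j-1}^4e^{-\ell_{j-1}}$, condition \eqref{refill2} holds at rank $j$. Moreover, \eqref{ell} gives
\[
\ell_j\geqslant q\,(\ell_{j-1}-4\log\ell_{j-1})\geqslant2\ell_{j-1},
\]
so the induction continues. It follows that
\[
\ell_k\geqslant\ell_0q^k\prod_{j<k}\left(1-\frac{4\log\ell_j}{\ell_j}\right)\geqslant\frac{a\,q^k}{8\theta}\geqslant q^k .
\]
Take for $a$ the minimizer in \eqref{main}, and $k=\lceil\Lambda/\log q\rceil$. Then $\ell_k\geqslant L$, and Proposition~\ref{P2} gives $\Nopt\leqslant J_0+C$. For fixed $k$, the choice $a=CL^{1/(k+1)}$ also ensures $\ell_k\geqslant L$. Theorem~\ref{T1} is proved.

\begin{remark}\label{R1}
Let $S$ be exponential and $\nu=\mu$. Any closed-loop regime under SRPT has $\E(N+M)\geqslant c\sqrt L$ for large $L$.

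Indeed, for $3\leqslant\mu x\leqslant L$, let $\mathcal E_x$ be the set of states in which all residual requirements exceed $x$. The proof of Lemma~\ref{L1} gives $\PP(\mathcal E_x)=1-\varrho_\tot(1-e^{-\mu x})\leqslant2e^{-\mu x}$. This set is left only at an arrival or when a residual requirement crosses $x$. By the balance conditions, such crossings have rate $(\alpha+\beta_\ex)e^{-\mu x}$. So $\mathcal E_x$ is left, and hence entered, at rate at most $3be^{-\mu x}$. It is therefore visited during a given interval of length $e^{\mu x}/(12b)$ with probability at most $1/2$.

A new static customer with requirement above $x$ sees the stationary state, and it gets no service until the other customers are in $\mathcal E_x$. Its mean stay is thus at least $e^{\mu x}/(24b)$. Little's formula gives $\E(N)\geqslant\alpha(L-3)/(24b)$, and the claim follows from \eqref{EM}.
\end{remark}

\section{Proof of Theorem~\ref{T2}}\label{sec:T2}

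The functions $Q$ and $R$ are finite and non-decreasing, $Q(1)>0$, and
\[
\PP(S>Q(\ell))\leqslant e^{-\ell}\leqslant\PP(S\geqslant Q(\ell)).
\]

\textbf{(A) General requirements.} If $\E(M)$ stays bounded along a sequence of regimes with $L\to\infty$, then so do $b$ and each $u_j$. Proposition~\ref{P1} then gives $\E(N)\to\infty$. Hence $\Nopt\to\infty$, and $J\to\infty$ for the same reason. Also $k(a,L)\leqslant1+L/(aQ(1))$, so $J=O(\sqrt L)$.

Choose $a'\geqslant1$ such that $a'/\theta+k\leqslant J+1$, where $k=k(a',L)$. Let $(z_j)$ be the sequence \eqref{orbit} for $a'$. Set
\[
s_j=Q(z_{j-1}),\qquad a=a'+B\log J,\qquad B=\max\{4/Q(1),\,24\theta\}.
\]
For large $L$ and $j\leqslant k$, we have $\log(1/\omega_j)\leqslant4\log J$. Hence $\ell_j-\ell_{j-1}\geqslant a's_j=z_j-z_{j-1}$, and
\[
\ell_j\geqslant z_j+\ell_0-1\geqslant z_j+6\log J-1,\qquad 0\leqslant j\leqslant k .
\]
In particular $\ell_k\geqslant L$. Condition \eqref{refill2} holds because $\PP(S\geqslant s_j)\geqslant e^{-z_{j-1}}$ and $(a+1)j^2(j+1)^2=O(J^5)$. Proposition~\ref{P2} gives $\Nopt\leqslant J+O(\log J)$.

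\textbf{(B) Finite moments.} Fix $p>1$, and choose $r$ with $p(1-1/r)>1$. By H\"older's inequality,
\[
\E(S-Q(pu))^+\leqslant\E(S^r)^{1/r}\,e^{-pu(1-1/r)}.
\]
There is thus $u^*\geqslant3$ such that $R(\psi(u))\leqslant Q(pu)$ and $\psi(u)\leqslant pu$ for all $u\geqslant u^*$.

Given a closed-loop regime, put $v_j=p\max(u_j,u^*)$ and $a=1+p\,(b+1/Q(1))$. Then $\psi(u_j)\leqslant v_j$ and
\[
v_{j+1}\leqslant v_j+p+pb\,Q(v_j)\leqslant v_j+a\,Q(v_j).
\]
The ratio $v_0/a$ is bounded, and the sequence \eqref{orbit} satisfies $z_m\geqslant maQ(1)$. So $v_0\leqslant z_m$ for an integer $m$ that depends only on $p$ and the fixed data. By monotonicity, $v_j\leqslant z_{j+m}$ for all $j$. Hence $\psi(u_j)\leqslant L$ whenever $j<k(a,L)-m$. Proposition~\ref{P1} and \eqref{EM} give, with a constant $C_p$ depending also on $p$,
\[
\E(N+M)\geqslant k(a,L)+\frac a{p\theta}-C_p\geqslant\frac Jp-C_p .
\]
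Letting $L\to\infty$ and then $p\downarrow1$, we obtain $\Nopt\sim J$ in view of (A).

\textbf{(C) Heavy tails.} From $\E(S-x)^+\leqslant\E(S^{1+\delta})x^{-\delta}$ we get $R(\ell)\leqslant Ce^{\ell/\delta}$. As $b\leqslant Cu_j$, there is a constant $B\geqslant1+d$ with $u_{j+1}\leqslant e^{Bu_j}$. The sequence $v_j=2Bu_j$ then satisfies $\psi(u_j)\leqslant v_j$ and $v_{j+1}\leqslant e^{v_j}$. Proposition~\ref{P1} gives
\[
\E(N)\geqslant\log^*L-\log^*v_0-C .
\]
By \eqref{EM}, $\E(M)-\log^*v_0$ is bounded below. Hence $\Nopt\geqslant\log^*L-C$.

Conversely, take $a=1$ in \eqref{orbit} and put $v_j=z_j^{\delta/2}\leqslant z_j$. From some fixed index on, $v_{j+1}\geqslant\exp(\delta v_j^2/2)\geqslant e^{v_j}$. Thus $J\leqslant\log^*L+C$, and (A) completes the proof.

\section{Proof of Theorem~\ref{T3}}\label{sec:T3}

\textbf{(A) No larger throughput can be guaranteed.} Consider regimes that guarantee the throughput $1/\Sigma$. We may assume $\Sigma=O(\sqrt L)$. Let $W_\infty$ be the total static work. A customer contributes at most its initial requirement to $W_\infty$ during its stay, so the two guarantees give
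\[
\E(W_\infty)\leqslant\alpha\,\Sigma\,\E(S^2),\qquad b\leqslant\theta(1-\varrho)\Sigma+C .
\]
Apply Lemma~\ref{L2} with $u=L-d\log L$ and $w=(u-A-3)/b$. Since $W_\infty\geqslant W_y$ and $A=O(\sqrt L)$,
\[
b\,\E(W_\infty)\geqslant bw\,(1-C/u^2)=(1-o(1))L .
\]
Therefore $\theta\alpha(1-\varrho)\E(S^2)\,\Sigma^2\geqslant(1-o(1))L$.

\textbf{(B) Construction.} Fix $0<m<\E(S^2)$. Choose finitely many disjoint intervals $B_i$, with left endpoints $t_i>0$ and probabilities $P_i=\PP(S\in B_i)>0$, such that $\sum_iP_it_i^2>m$. Put
\[
\Sigma=\sqrt{\frac L{\theta\alpha(1-\varrho)m}},\qquad a=\theta(1-\varrho)\Sigma,\qquad k_i=\lfloor\alpha P_it_i\Sigma\rfloor .
\]
Give $k_i$ slots with threshold $t_i$ to the interval $B_i$. A customer with requirement in $B_i$ gets the label of one of these slots, uniformly at random. All other customers get the label 0. Each slot $j$ of $B_i$ then has $\alpha_j\geqslant1/(t_i\Sigma)$.

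There are $k=O(\Sigma)$ slots, so $1/\omega_j=O(\Sigma^3)$. For large $L$, the sequence $\ell_j$ is therefore increasing and $\lambda_j=O(\Sigma^3e^{-\ell_0})$, which gives \eqref{refill}. Moreover,
\[
\ell_k\geqslant a\sum_ik_it_i-O(\Sigma\log\Sigma)=\frac Lm\sum_iP_it_i^2-O(\Sigma\log\Sigma)\geqslant L .
\]
Proposition~\ref{P2} gives a closed-loop regime with $\E(M)\leqslant(1-\varrho)\Sigma+C$.

A static customer with requirement $s$ enters the shadow queue at once, or after a mean time $1/\alpha_j\leqslant s\Sigma$. By Lemma~\ref{L4}, it has left the real queue by the time it leaves the shadow queue. Its mean stay is thus at most $s(\Sigma+1/(1-\varrho))$. The regime guarantees the throughput $(1-o(1))/\Sigma$, and letting $m\uparrow\E(S^2)$ ends the proof.

\section{Proof of Theorem~\ref{T4}}\label{sec:T4}

Throughout this section, $L$ is large and fixed while $K\to\infty$, and $\Lambda=\log L$.

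\textbf{(A) Lower bound.} The input of a cell is no longer Poisson, and the scheduler can influence it. We replace the event $\mathcal B$ of Lemma~\ref{L2} by an occupancy estimate over all cells.

It suffices to consider schedulers with cost at most $\Lambda$. Choose horizons $t\to\infty$ along which the mean number of customers at time $t$ is bounded. For any $x$, the work at time $t$ is at most $x$ times this number, plus the sum of the excesses over $x$ of all exogenous requirements received. Its mean is therefore $o(t)$. Hence, per cell and per unit time on $[0,t]$, and up to $o(1)$:
\begin{itemize}
\item the mean unused capacity is $\varepsilon$;
\item the mean capacity given to static customers with residual requirement above $x$ is at most $e^{-\mu x}$;
\item the mean number of \emph{entries}, meaning exogenous arrivals and handovers (including those to the same cell), is at most $b:=\alpha+\nu+\theta\Lambda$.
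\end{itemize}
Observe the network at an independent time $\tau$, uniform on $[0,t-L]$. In the rest of (A), $o(1)$ refers to $t\to\infty$ followed by $K\to\infty$; the second limit is uniform over schedulers.

For $w\geqslant0$, set
\[
T=\Lambda+w+1,\qquad u=bT\log\Lambda,\qquad x=2u/\mu,\qquad y=x+1,
\]
and assume $2u\leqslant L$. Call a cell \emph{exposed} if, at time $\tau$, it has $W_y\leqslant w$ and the current sojourns of all its mobile customers expire by time $\tau+\Lambda$. Let $F$ be the fraction of exposed cells. As in Lemma~\ref{L2}, an exposed cell with no entry during $(\tau,\tau+T]$ has at least one unit of capacity that is unused or given to static customers with residual requirement above $x$.

The destinations of the successive entries after $\tau$ are i.i.d.\ uniform, and independent of the set of exposed cells. Let $F'$ be the fraction of cells that are exposed and missed by the first $\lfloor Ku\rfloor$ destinations. Given the exposed set, $F'$ has mean $F(1-1/K)^{\lfloor Ku\rfloor}$. Its conditional variance is at most $1/K$, since the events that two cells are missed are negatively correlated. Thus $\E|F'-Fe^{-u}|=o(1)$.

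By Markov's inequality, more than $Ku$ entries occur during $(\tau,\tau+T]$ with probability at most $1/\log\Lambda+o(1)$. Combining these facts,
\[
e^{-u}\left(\E(F)-\frac1{\log\Lambda}\right)\leqslant T(\varepsilon+e^{-\mu x})+o(1)\leqslant2Te^{-2u}+o(1).
\]
For a uniformly chosen cell at time $\tau$, we deduce, using $\Lambda\leqslant T\leqslant u$,
\[
\PP(W_y\leqslant w)\leqslant\E(F)+\Lambda e^{-\theta\Lambda}+o(1)\leqslant\frac2{\log\Lambda}+o(1).
\]

Now iterate with $w_0=0$ and $w_{j+1}=w_j+y_j$, where $T_j,u_j,y_j$ correspond to $w_j$. With $q=C\Lambda\log\Lambda$, we have $T_j\leqslant q^{j+1}$ and $2u_j\leqslant q^{j+2}$. So $2u_j\leqslant L$ for at least $\Lambda/\log q-2$ indices. Lemma~\ref{L3} yields
\[
\liminf_{K\to\infty}\Nopt_K\geqslant\left(1-\frac2{\log\Lambda}\right)\left(\frac\Lambda{\log q}-2\right),
\]
and the right-hand side is equivalent to $\Lambda/\log\Lambda$.

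\textbf{(B) Upper bound.} Take $a$, $k$ and the thresholds that gave $\Nopt\leqslant J_0+C$ in Section~\ref{sec:T1}. Let $M_i$ be the number of mobile customers in cell $i$, and put
\[
X=\sum_iM_i,\qquad X_0=n+\lceil K\bar\beta/\theta\rceil .
\]
Each cell runs the reserve discipline, with one change: while $X\leqslant X_0$, the capacity intended for mobile customers is left unused.

After a time with finite mean, $X\geqslant X_0$ forever. From then on, a cell with $M_i<n$ receives mobile customers at rate at least $\theta(X-M_i)/K\geqslant\bar\beta$, so Lemma~\ref{L5} applies in every cell. The comparisons with the credits and with the shadow queue are unaffected by the change; the shadow queues are built from static flows extended to negative times. In particular, each cell holds on average at most $k+\varrho/(1-\varrho)$ static customers. It remains to bound $X$.

In what follows, $W$, $\overline W$ and $G$ denote the sums over all cells of the static work, of its stationary upper bound, and of $g_k$. Put
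\[
U=X/\nu+W+G/a ,
\]
and let $U^{\mathrm m}$ be the martingale part of $U$. When $X>X_0$, the drift of $X/\nu+W$ equals $-K\varepsilon$ plus the number of empty cells. By \eqref{empty} and \eqref{drift},
\[
\D U\leqslant-K\varepsilon+Ke^{-\ell_k}/a\leqslant-K\varepsilon/2\qquad\text{when }X>X_0 .
\]
If $X(t)>X_0$, we integrate this inequality from the last jump of $X$ from $X_0$ to $X_0+1$. With $\Xi=U^{\mathrm m}-\overline W$, and using $W\leqslant\overline W$ and $0\leqslant G\leqslant K$, we obtain
\begin{equation}\label{path}
\frac{X(t)}\nu\leqslant\frac{X_0+1}\nu+\frac Ka+\bigl(\overline W-W\bigr)(t)+\sup_{0\leqslant s\leqslant t}\left[\Xi(t)-\Xi(s)-\frac{K\varepsilon}2(t-s)\right].
\end{equation}
This bound is trivial when $X(t)\leqslant X_0$. We estimate its last two terms.

\textbf{(a)} The contribution of one cell to $\overline W-W$ is at most the work in its shadow queue, whose mean is at most $C$, plus $\sum_jY_j$. Here $Y_j$ is the initial requirement of the latest arrival with label $j$, minus the work in slot $j$. The process $Y_j$ grows at speed at most $I_{j-1}$ and is reset to 0 at rate $\alpha_j\geqslant\lambda_j$. By Lemma~\ref{L5}, the long-run average of $\E(Y_j)$ is at most $e^{-\ell_{j-1}}/(a\lambda_j)=\omega_j/a$. The long-run average of $\E(\overline W-W)$ is therefore at most $CK$.

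\textbf{(b)} Let $C'$ denote constants that may depend on $L$, but not on $K$ or $t$. For an integer $h\geqslant1$, put
\[
D_h=\sup_{(t-h)^+\leqslant s\leqslant t}\bigl(\Xi(t)-\Xi(s)-K\bigr)^+ .
\]
We claim that $\E(D_h^4)\leqslant C'K^2h^2$.

The process $U$ jumps only at exogenous arrivals, at mobile completions, and when some $M_i\wedge n$ changes. The jumps are bounded, apart from the exponential static requirements. Each $M_i\wedge n$ decreases with intensity at most $\theta n+\nu$, and on any interval its upward jumps outnumber its downward jumps by at most $n$. So the quadratic variation of $U^{\mathrm m}$ over an interval of length $h$ has second moment at most $C'K^2h^2$. The Burkholder--Davis--Gundy inequality gives the required bound for the increments of $U^{\mathrm m}$.

Next, $\overline W$ decreases at speed at most $K$, so $\overline W(s)-K\leqslant\overline W(t-\lfloor t-s\rfloor)$. At each of the $h+1$ times $t,t-1,\ldots,t-h$, the variable $\overline W$ is a sum of $K$ i.i.d.\ terms with a fixed law and a finite fourth moment. Its centered fourth moment is thus at most $C'K^2$. Summing over these times proves the claim.

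Splitting the values of $t-s$ into dyadic intervals, the supremum in \eqref{path} is at most
\[
K+D_1+\sum_{i\geqslant0}\bigl(D_{2^{i+1}}-K\varepsilon2^{i-1}\bigr)^+ .
\]
Since $(D-x)^+\leqslant D^4/x^3$ for $x>0$, its mean is at most $K+C'\sqrt K$.

By \eqref{path}, (a) and (b), the long-run average of $\E(X)/K$ is at most $a/\theta+C+C'/\sqrt K$. Hence
\[
\limsup_{K\to\infty}\Nopt_K\leqslant\frac a\theta+k+C\leqslant J_0+C ,
\]
which completes the proof of Theorem~\ref{T4}.

\section{Conclusion}

The logarithmic growth of the closed-loop PS queue is far from the limit of what mobility allows. When requirements are known and exponential, the least mean occupancy is equivalent to $\log L/\log\log L$, and we have determined it up to an additive constant. The gain comes from the static customers, the largest of which can be stored against the rare periods without mobile ones. No non-anticipating discipline keeps the occupancy bounded. If static customers of every size must be protected and their requirements have finite variance, the best guaranteed throughput is of order $L^{-1/2}$.

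Two questions are not settled here. Propositions~\ref{P1} and~\ref{P2} hold for every requirement with finite mean, but we have matched them only under the assumptions of Theorem~\ref{T2}. For networks, we have treated only uniform routing, to first order and with $K\to\infty$ taken first. On a sparse graph, a central scheduler could also hold mobile customers near a cell whose reserve is running low, and the answer might then be different.

\appendix

\section{Proof of Lemma~\ref{L4}}\label{app:A}

\textbf{(a)} Define all flows on the whole time axis, and start the real queue empty at time $t_0$. A customer that enters the main queue enters the shadow queue at the same instant, with at least as much work. We claim that each customer of the main queue always has at least as much residual work in the shadow queue. Indeed, while this property holds, the main queue has no more customers than the shadow queue. Having top priority, it serves each of them at least as fast, so the property persists. Slot $j$ can only hold the latest arrival with label $j$. The static work is therefore at most $\overline W$.

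\textbf{(b)} We use Borovkov's method of renovating events (see \cite{BB}). Fix $\beta'$, and build the mobile flows with rates $\beta\leqslant\beta'$ by thinning one flow with rate $\beta'$ through uniform marks. For $v>0$, consider the event that $\overline W(t)\leqslant v$, that all sojourn times begun before $t$ in the flow with rate $\beta'$ have expired by $t$, and that nothing arrives during $(t,t+v]$.

For large $v$, this event has positive probability. By ergodicity of the input, it almost surely occurs for arbitrarily negative integers $t$. When it occurs, the queue is empty at time $t+v$ for every $t_0\leqslant t$ and every $\beta\leqslant\beta'$. Letting $t_0\to-\infty$ thus defines a stationary version, which inherits (a).

Its state at time 0 depends on $\beta$ only through the thinning of the finitely many arrivals since such an event. For a given $\beta$, this thinning is almost surely unchanged in a neighborhood of $\beta$. Dominated convergence gives the continuity of $\PP(N=M=0)$.

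\section{Proof of Corollary~\ref{C1}}\label{app:B}

All moments of $S$ are finite, so by Theorem~\ref{T2} it suffices to evaluate $J$. We have $c\ell^\xi\leqslant Q(\ell)\leqslant C\ell^\xi$ for $\ell\geqslant1$.

\textbf{(a)} Let $\xi<1$. Put $\zeta_j=z_j^{1-\xi}$ and $\sigma_j=Q(z_j)/z_j^\xi\in[c,C]$. Then
\[
\zeta_{j+1}=\zeta_j\left(1+\frac{a\sigma_j}{\zeta_j}\right)^{1-\xi}\leqslant\zeta_j+(1-\xi)a\sigma_j .
\]
For bounded $a$, the number $k(a,L)$ is therefore at least of order $L^{1-\xi}$. As $a\to\infty$, we have $\sigma_j\to\sigma$ uniformly in $j\geqslant1$. While $\zeta_j\leqslant a^{3/2}$, each step multiplies $\zeta_j$ by at least $1+c/\sqrt a$, so this level is passed within $O(\sqrt a\log a)$ steps. Beyond it, the increments of $\zeta_j$ equal $(1+o(1))(1-\xi)\sigma a$. Thus, uniformly in $L\geqslant1$,
\[
k(a,L)=(1+o(1))\,\frac{L^{1-\xi}}{(1-\xi)\sigma a}+o(a),\qquad a\to\infty .
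\]
Minimizing $a/\theta+k(a,L)$ gives the stated equivalent.

\textbf{(b)} Let $\xi=1$. Then $k(a,L)$ lies between $\log L/\log(1+Ca)$ and $1+\log L/\log(1+ca)$. The evaluation of $J_0$ in Section~\ref{sec:T1} applies to both bounds.

\textbf{(c)} Let $\xi>1$. From $\log z_{j+1}\leqslant\xi\log z_j+\log(1+Ca)$ we get $\log z_j\leqslant C\xi^j\log(1+a)$. Hence
\[
\frac a\theta+k(a,L)\geqslant\frac a\theta+\frac{\log\log L-\log\log(1+a)-C}{\log\xi}\geqslant\frac{\log\log L}{\log\xi}-C .
\]
Conversely, for a fixed large $a$ we have $\log z_{j+1}\geqslant\xi\log z_j+1$, so $\log z_j\geqslant\xi^{j-1}$ for $j\geqslant1$. This gives $J=\log\log L/\log\xi+O(1)$.

\begin{thebibliography}{99}

\bibitem{BB} F. Baccelli and P. Br\'emaud, \emph{Elements of Queueing Theory}, 2nd ed., Springer, 2003.

\bibitem{Ban} N. Bansal, On the average sojourn time under M/M/1/SRPT, \emph{Oper. Res. Lett.} 33 (2005).

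\bibitem{BW} S. L. Bell and R. J. Williams, Dynamic scheduling of a system with two parallel servers in heavy traffic with resource pooling: asymptotic optimality of a threshold policy, \emph{Ann. Appl. Probab.} 11 (2001).

\bibitem{BS} S. Borst and F. Simatos, A stochastic network with mobile users in heavy traffic, arXiv:1202.2881.

\bibitem{GH} I. Grosof and D. Hurtado-Lange, Outperforming multiserver SRPT at all loads, preprint, 2025.

\bibitem{Kel} F. P. Kelly, \emph{Reversibility and Stochastic Networks}, Wiley, 1979.

\bibitem{LWZ} M. Lin, A. Wierman and B. Zwart, Heavy-traffic analysis of mean response time under Shortest Remaining Processing Time, \emph{Perform. Eval.} 68 (2011).

\bibitem{NSS} R. Nasri, F. Simatos and A. Simonian, Singular perturbation for a two-class Processor-Sharing queue with impatience, arXiv:2105.02607.

\bibitem{OS} P. Olivier and A. Simonian, User performance in small cells networks with inter-cell mobility, arXiv:1605.08353.

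\bibitem{Sch} L. Schrage, A proof of the optimality of the shortest remaining processing time discipline, \emph{Oper. Res.} 16 (1968).

\bibitem{SS} F. Simatos and A. Simonian, Mobility can drastically improve the heavy traffic performance from $1/(1-\varrho)$ to $-\log(1-\varrho)$, arXiv:1909.04383.

\bibitem{SSX} J. Spencer, M. Sudan and K. Xu, Queuing with future information, \emph{Ann. Appl. Probab.} 24 (2014).

\bibitem{XGS} R. Xie, I. Grosof and Z. Scully, Heavy-traffic optimal size- and state-aware dispatching, \emph{Proc. ACM Meas. Anal. Comput. Syst.} 8 (2024), arXiv:2312.16377.

\bibitem{XSRG} R. Xie, Z. Scully, R. Righter and I. Grosof, Optimal scheduling in generalized switch in heavy traffic, arXiv:2609.17735.

\end{thebibliography}

\end{document}
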